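\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks[4]

\begin{document}

\title[Multiscale Tracks of $D$-Norms]{An Extremal Types Theorem for Multiscale Tracks of $\boldsymbol{D}$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study products of functional $D$-norms whose $i$-th factor is contracted by $b^i$. The generators are stationary, have finite range and atomless margins, and belong to a compact class with uniform H\"older moment bounds. No relation between the factors is assumed. The logarithm of the product generator is a scale-inhomogeneous log-correlated field, in general not Gaussian. We show that its maximum, centered at the median, is tight and that every limit law is a randomly shifted Gumbel law, whose parameter $p$ is deterministic and explicit. The normalized product tends to the $L_1$-norm if $p\le1$. If $p>1$, each limit point is a mixture of $L_p$-norms. When the leading factors have a common limit, the mixing measure is a subcritical or critical multiplicative chaos. This yields convergence for every continuous profile of factors.
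\end{abstract}

\maketitle

\section{Introduction}

Let $Z$ be a nonnegative continuous random field on $T:=[0,1]^d$ with $E(Z(t))=1$, $t\in T$, and $E(\max_TZ)<\infty$. It generates the \emph{functional $D$-norm}
\[
\norm f_D:=E\Big(\max_{t\in T}\abs{f(t)}Z(t)\Big),\qquad f\in C(T).
\]
The corresponding standard max-stable process $\eta$ satisfies $P(\eta\le f)=\exp(-\norm f_D)$ for $f\le0$, see Aulbach et al.\ \cite{AFH}. The constant generator gives the sup-norm, which means complete dependence. Independence corresponds to the $L_1$-norm $\int_T\abs f\,dt$ and the logistic model to the $L_p$-norms. These have no generator, but they can occur as limits of normalized $D$-norms.

Falk \cite{Falk} multiplies $D$-norms by multiplying independent generators, and he calls a sequence of iterated products a \emph{track}. He proves that in finite dimensions each track converges, and that the limit is idempotent if all factors are equal. He asks whether the limit remains idempotent for unequal factors, infinitely many of which differ from the sup-norm.

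\begin{rem}\label{rem:finite}\upshape
In finite dimensions this is a matter of Kakutani's dichotomy \cite{Kak}. Take the generators $(1,\exp(\sigma_iN_i-\sigma_i^2/2))$, with independent standard normal $N_i$, $\sigma_i>0$ and $\sum\sigma_i^2<\infty$. Their product has the same form. It generates neither $\norm\cdot_\infty$ nor $\norm\cdot_1$, which are the only bivariate idempotents by \cite{Falk}. So the answer is negative. On the other hand, $E(\min(Z_1,Z_2))\le E(\sqrt{Z_1Z_2})$, and the right-hand side is multiplicative. Two components therefore become independent as soon as the product of these affinities vanishes.
\end{rem}

In function space the question has more content. Fix an integer $b\ge2$ and let $Z_0,Z_1,\dots$ be independent stationary generators on $\R^d$, with finite range and the uniform regularity stated in (A1)--(A3) below. Consider the \emph{multiscale track}
\begin{equation}\label{eq:track}
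\norm f_{(n)}:=E\Big(\max_{t\in T}\abs{f(t)}\prod_{i<n}Z_i(b^it)\Big),\qquad n\in\N.
\end{equation}
By Remark \ref{rem:finite}, all its finite dimensional projections tend to the idempotent $\norm\cdot_1$. The joint law of maxima over \emph{regions}, however, is described by $\norm f_{(n)}/\norm1_{(n)}$, and this ratio need not tend to the $L_1$-norm.

Put $\psi_i(q):=\log(b^dE(Z_i(0)^q))$, let $p_j$ be the positive root of
\[
\sum_{i<j}\big(\psi_i(q)-q\psi_i'(q)\big)=0,
\]
and set $p:=\liminf_jp_j$. Our main result is an extremal types theorem. The maximum over $T$ of $\sum_{i<n}\log Z_i(b^it)$, centered at its median, is tight, and each of its limit laws has a distribution function
\[
E\left(\exp\left(-e^{-px}A(T)\right)\right),\qquad x\in\R,
\]
with a diffuse random measure $A$. It follows that the normalized track tends to the $L_1$-norm if and only if
\begin{equation}\label{eq:criterion}
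\limsup_{j\to\infty}\frac1j\sum_{i<j}E\big(Z_i(0)\log Z_i(0)\big)\ge d\log b.
\end{equation}
Otherwise $p>1$, and each limit point is a multiple of $E\big((\int_T\abs f^p\,dA)^{1/p}\big)$.

The factors may also depend on $n$, with the formula for $p$ replaced by \eqref{eq:index}. If the leading factors have a common limit, we identify $A$ and obtain convergence. For general factors we do not prove that $A$ is the same for all limit points.

\begin{rem}\upshape
The products in \eqref{eq:track} are the martingales of Kahane \cite{Kah}, and \eqref{eq:criterion} is an averaged form of the degeneracy condition of Kahane and Peyri\`ere \cite{KP}. Randomly shifted Gumbel limits are known for branching Brownian motion (Bramson \cite{Bra}, Lalley and Sellke \cite{LS}), for branching random walks (A\"id\'ekon \cite{Aid}), and for Gaussian fields whose covariance is logarithmic up to a bounded error (Madaule \cite{Mad}, Ding et al.\ \cite{DRZ}).

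When the law varies with the scale, the centering depends delicately on the profile, and limit laws have been obtained regime by regime. Bovier and Hartung \cite{BH1,BH2,BH3} and Maillard and Zeitouni \cite{MZ} treat variable speed branching Brownian motion. Fels and Hartung \cite{FH} treat the weakly correlated inhomogeneous free field. For inhomogeneous branching random walks, Mallein \cite{Mal} finds the first two orders of the maximum and Fang \cite{Fang} proves tightness. We know of no earlier result that determines the type of the limit for arbitrary sequences of factors, even Gaussian ones.
\end{rem}

\begin{rem}\upshape
Our proof never computes the centering. Following a flat piece of the tail backwards through a recursion is an idea of Bramson and Zeitouni \cite{BZ}; we give a multiscale version that yields the sharp exponent. Perturbations that preserve the law of the field were used for the Gaussian free field by Ding and Zeitouni \cite{DZ} and by Biskup and Louidor \cite{BL}, the latter building on Liggett \cite{Lig}. We resample a block of factors instead. The identification of $A$ adapts the Poisson equation and the truncated means from the theory of the smoothing transform, see Durrett and Liggett \cite{DL}, Alsmeyer et al.\ \cite{ABM} and Alsmeyer and Mallein \cite{AM}. The critical Gaussian chaos is due to Duplantier et al.\ \cite{DRSV}.
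\end{rem}

Section \ref{sec:tracks} contains the assumptions and defines the index $p$. In Section \ref{sec:tight} we show that the tail of the maximum decays at least at rate $p$, and in Section \ref{sec:resampling} that it decays at most at this rate. The main results are Theorems \ref{thm:types} and \ref{thm:norms}. Section \ref{sec:convergent} identifies $A$, and Corollary \ref{cor:profile} applies this to profiles of factors.

\section{Multiscale Tracks}\label{sec:tracks}

Distances in $\R^d$ refer to the maximum norm. A \emph{$k$-cell} is a cube $b^{-k}(z+T)$, $z\in\mathbb Z^d$. A random field or measure has \emph{range $1$} if its restrictions to compact sets at distance greater than $1$ are independent.

Throughout, $\cK$ is a set of laws of continuous random fields $W=\log Z$ on $\R^d$ with the following properties.
\begin{itemize}
\item[(A1)] Under each law, $W$ is stationary, has range $1$, and $E(Z(0))=1$.
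\item[(A2)] For some $\alpha\in(0,1]$ and all $\lambda>0$ we have $\sup_\cK E(\exp(\lambda\norm W_\alpha))<\infty$, where $\norm W_\alpha:=\max_T\abs W+\sup_{s\ne t\in T}\abs{W(s)-W(t)}/\abs{s-t}^\alpha$.
\item[(A3)] $\cK$ is weakly closed, and under each law $W(0)$ has no atoms.
\end{itemize}
Then $\cK$ is compact. An example is $W=\sigma G-\sigma^2/2$, where $\sigma$ runs through a compact subset of $(0,\infty)$ and $G$ is a stationary standard Gaussian field whose covariance is H\"older continuous and supported by $[-1,1]^d$. Any finite family of uniformly bounded, uniformly Lipschitz fields with (A1) and atomless margins is another.

For a law in $\cK$ put
\[
\psi(q):=\log\big(b^dE(e^{qW(0)})\big),\qquad h(q):=\psi(q)-q\psi'(q).
\]
We have $h(0)=d\log b$ and $h'(q)=-q\psi''(q)$. On bounded intervals $\psi''$ is bounded away from $0$ and $\infty$, uniformly on $\cK$. The number $d\log b-h(q)$ is the relative entropy of the $q$-tilted law of $W(0)$, which diverges as $\abs q\to\infty$ because there are no atoms. By Dini's theorem, $h(q)\to-\infty$ uniformly on $\cK$.

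For each $n$ let $W_{n,0},\dots,W_{n,n-1}$ be independent with laws in $\cK$. Put
\[
X_n(t):=\sum_{i<n}W_{n,i}(b^it),\qquad M_n:=\max_TX_n,\qquad \norm f_{(n)}:=E\Big(\max_T\abs fe^{X_n}\Big),
\]
and let $m_n$ be a median of $M_n$. Until Section \ref{sec:limits} we mostly write $W_i$ for $W_{n,i}$. A \emph{block} is a set of integers $B=[k,k+j)$, and
\[
S_B(t):=\sum_{i\in B}W_i(b^it),\qquad \Psi_B:=\sum_{i\in B}\psi_i,\qquad H_B:=\sum_{i\in B}h_i,\qquad S_k:=S_{[0,k)}.
\]
For $0\le q\le q'$ we have
\begin{equation}\label{eq:H}
q\big(\Psi_B'(q')-\Psi_B'(q)\big)\le H_B(q)-H_B(q')\le q'\big(\Psi_B'(q')-\Psi_B'(q)\big).
\end{equation}
Positive constants $c,C$ may change from line to line. They never depend on $n$.

Let $p_{n,j}$ be the positive zero of $H_{[0,j)}$. These numbers lie in a compact subset of $(0,\infty)$. We call a subsequence of $\N$ \emph{regular} if, along it, $W_{n,i}$ converges in distribution for each $i$ and $\min_{k\le j\le n}p_{n,j}$ converges for each $k$. Its \emph{index} is
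\begin{equation}\label{eq:index}
p:=\lim_{k\to\infty}\ \lim_{n\to\infty}\ \min_{k\le j\le n}p_{n,j}.
\end{equation}
Each subsequence contains a regular one. For the track \eqref{eq:track} the whole sequence is regular, with $p=\liminf_jp_j$.

We will use only two properties of the index. Both follow from \eqref{eq:index} and $h'=-q\psi''$.
\begin{itemize}
\item[(P1)] If $0<q<p$, there are $c,C$ with $H_{[0,j)}(q)\ge cj-C$ for all $j\le n$.
\item[(P2)] If $q>p$, there are $c$ and $j_n\le n$, $j_n\to\infty$, with $H_{[0,j_n)}(q)\le-cj_n$ for large $n$.
\end{itemize}
They remain true if a fixed number of leading factors is dropped.

\begin{lemma}\label{lem:cell}
For each $\tau>0$ there is $C$ such that the following holds for each block $B=[k,k+j)$ and each cube $I$ of side at most $\tau b^{-k-j}$. If $\abs{q_i}\le\tau$, then
\begin{equation}\label{eq:moment}
b^{jd}E\Big(\max_{t\in I}\exp\sum_{i\in B}q_iW_i(b^it)\Big)\le C\exp\sum_{i\in B}\psi_i(q_i).
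\end{equation}
If $0\le q\le\tau$, then
\begin{align}
b^{jd}P\Big(\max_IS_B\ge\Psi_B'(q)\Big)&\le Ce^{H_B(q)},\label{eq:up}\\
b^{jd}P\Big(\min_IS_B\ge\Psi_B'(q)-C\sqrt j\Big)&\ge e^{H_B(q)-C\sqrt j}.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
We may assume $0\in I$. The oscillation of $W_i(b^i\cdot)$ on $I$ is at most $Cb^{-\alpha(k+j-i)}\omega_i$, where $\omega_i$ is the H\"older norm of $W_i$ on $[-\tau,\tau]^d$. Tilt the law by $\exp\sum q_iW_i(0)$. The $W_i$ stay independent, and the $\omega_i$ keep uniformly bounded exponential moments of each order. The weights $b^{-\alpha(k+j-i)}$ have a bounded sum, so by Jensen's inequality the sum of the oscillations has such moments as well. This gives \eqref{eq:moment}, and Markov's inequality gives \eqref{eq:up}.

Now let all $q_i=q$. With tilted probability at least $1/2$ we have $\abs{S_B(0)-\Psi_B'(q)}\le C\sqrt j$ and $\osc_IS_B\le C$. Undoing the tilt gives \eqref{eq:low}.
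\end{proof}

The blocks $[lr,(l+1)r)$, $l\ge0$, will be called \emph{$r$-blocks}.

\begin{lemma}\label{lem:blocks}
Let $K\subset\R^d$ be compact, and consider the $r$-blocks contained in $[0,j)$.
\begin{itemize}
\item[(i)] For each $\delta>0$ there is $\tau$ such that, for each $r$, the following has probability tending to one as $j\to\infty$: each $t\in K$ has $S_B(t)\notin[\Psi_B'(-\tau),\Psi_B'(\tau)]$ for fewer than $\delta j/r$ blocks.
\item[(ii)] Let $q>p$ and $j=j_n$ be as in {\rm(P2)}. There are $\delta\in(0,1)$ and $r_0$, not depending on $K$, such that for $r\ge r_0$ the following has probability tending to one: each $t\in K$ has $S_B(t)\le\Psi_B'(q)$ for at least $\delta j/r$ blocks.
\end{itemize}
\end{lemma}

\begin{proof}
Take a set $\mathcal B$ of blocks and bounded numbers $q_B$. Cover $K$ by $Cb^{jd}$ $j$-cells. By \eqref{eq:moment}, the probability that some $t\in K$ satisfies $q_B(S_B(t)-\Psi_B'(q_B))\ge0$ for all $B\in\mathcal B$ is at most
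\[
C\exp\Big(\sum_{B\in\mathcal B}H_B(q_B)+(j-r\abs{\mathcal B})d\log b\Big).
\]
For (i) take $q_B=\pm\tau$ and $\abs{\mathcal B}\ge\delta j/r$. There are at most $3^j$ choices, and the exponent is below $-2j$ if $\tau$ is large. For (ii) take $q_B=q$ and let $\mathcal B$ omit fewer than $\delta j/r$ blocks. There are at most $2^{j/r}$ choices, and the exponent is at most $-cj+C(\delta j+r)$.
\end{proof}

\section{Tightness of Maxima}\label{sec:tight}

For $0\le k\le n$ put
\[
X_n^{[k]}(t):=\sum_{k\le i<n}W_i(b^{i-k}t),\qquad M_n^{[k]}:=\max_TX_n^{[k]},\qquad \ell_k(x):=-\log P\big(M_n^{[k]}\ge x\big).
\]
Thus $X_n=S_k+X_n^{[k]}(b^k\cdot)$, and $\ell_n$ takes only the values $0$ and $\infty$.

Let $\bar q$ be the largest positive zero of $h$ over $\cK$, so that $p\le\bar q$. From \eqref{eq:moment} and $m_n\ge-Cn$ we get a constant $C_0$, the same for all choices of factors, with
\begin{equation}\label{eq:far}
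\ell_0(x)\ge2\bar q(x-m_n)-C_0n.
\end{equation}
For this section we fix $\eps\in(0,1/C_0]$ such that $\abs h\le1/(3\eps)$ on $[0,\bar q]$, and then $\tau\ge\bar q+1$ such that $h(\tau)\le-6/\eps$, both for all laws in $\cK$.

\begin{lemma}\label{lem:recursion}
Let $B=[k,k+j)$ and $\Gamma(x):=\inf_{0\le q\le\tau}\big(\ell_{k+j}(x-\Psi_B'(q))-H_B(q)\big)$. Then, for $x,z\in\R$ and $0\le q\le\tau$,
\begin{align}
e^{-\ell_k(x)}&\le Cje^{-\Gamma(x)}+Ce^{-6j/\eps},\label{eq:UB}\\
\ell_k\big(z+\Psi_B'(q)-Cj^{2/3}\big)&\le\max\Big(\ell_{k+j}(z)-H_B(q),\ \frac j{3\eps}\Big)+Cj^{2/3}.\label{eq:LB}
\end{align}
\end{lemma}

\begin{proof}
A union bound gives $e^{-\ell_k(x)}\le b^{jd}P(\max_IS_B\ge x-M_n^{[k+j]})$, where $I$ is a $(k+j)$-cell. Split the values of $x-M_n^{[k+j]}$ into $(-\infty,\Psi_B'(0)]$, $(\Psi_B'(\tau),\infty)$, and at most $Cj$ intervals of length at most one in between. By \eqref{eq:up} and \eqref{eq:H}, the second range contributes at most $Ce^{H_B(\tau)}$ and each other one at most $Ce^{-\Gamma(x)}$. This is \eqref{eq:UB}.

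For \eqref{eq:LB} consider first a block $B'=[i,i+r)$. Let $N\le b^{rd}$ count the $(i+r)$-cells in $b^{-i}T$ on which $S_{B'}\ge\Psi_{B'}'(q)-C\sqrt r$. On at least $3^{-d}N$ of them the remaining factors are independent. With $u:=e^{-\ell_{i+r}(z)}$ we obtain
\[
P\big(M_n^{[i]}\ge z+\Psi_{B'}'(q)-C\sqrt r\big)\ge E\big(1-e^{-3^{-d}Nu}\big)\ge cE(N)\min(u,b^{-rd}).
\]
By \eqref{eq:low} this means
\[
\ell_i\big(z+\Psi_{B'}'(q)-C\sqrt r\big)\le\max\big(\ell_{i+r}(z),rd\log b\big)-H_{B'}(q)+C\sqrt r.
\]
Split $B$ into $O(j^{1/3})$ blocks of length $O(j^{2/3})$ and iterate. This gives \eqref{eq:LB} with $\max_{i\le j}(-H_{[k,k+i)}(q))$ in place of $j/(3\eps)$. That maximum is at most $j/(3\eps)$ if $q\le\bar q$, and it equals $-H_B(q)$ if $q\ge\bar q$.
\end{proof}

We say that $(k,x)$ is \emph{$a$-flat at level $L$} if
\[
\ell_k(x)=L<\infty\qquad\text{and}\qquad\ell_k(x-L^{5/6})\ge L-aL^{5/6}.
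\]
The next lemma traces a flat point back to a finer scale with almost no loss in $a$.

\begin{lemma}\label{lem:flat}
There are $C,L_0$ with the following property. Let $(k,x)$ be $a$-flat at level $L\ge L_0$, where $0\le a\le\bar q$, and let $\eps L/3\le j\le\min(\eps L,n-k)$. Put $a':=a+CL^{-1/6}$. Then some $(k+j,z)$ is $a'$-flat at a level $L'\in[L/2,3L/2]$ with
\[
L'\ge L+H_{[k,k+j)}(a')-CL^{5/6}.
\]
\end{lemma}

\begin{proof}
We omit the subscript $B=[k,k+j)$. By \eqref{eq:UB}, $\Gamma(x)\le L+C\log L$. Choose $q$ that attains $\Gamma(x)$ up to $1$, and put $z:=x-\Psi'(q)$, $L':=\ell_{k+j}(z)$. Then
\begin{equation}\label{eq:f1}
L'-H(q)\le L+C\log L.
\end{equation}
As $H(q)\le H(0)\le L/3$, we have $L'\le3L/2$.

Put $y:=L^{5/6}$, and let $\rho=O(L^{2/3})$ be the error term in \eqref{eq:LB}. If $q'\in[0,q]$ and $\Psi'(q')\ge\Psi'(q)-y+\rho$, then flatness and \eqref{eq:LB} give $L-ay\le\max(L'-H(q'),L/3)+\rho$. For large $L$ this implies
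\begin{equation}\label{eq:f2}
L'-H(q')\ge L-ay-\rho.
\end{equation}
If $\Psi'(0)\ge\Psi'(q)-y+\rho$, then $q\le Cy/j$. Otherwise choose $q'$ with $\Psi'(q')=\Psi'(q)-y+\rho$. Then $q\le q'+Cy/j$, and \eqref{eq:H}, \eqref{eq:f1} and \eqref{eq:f2} yield
\[
q'(y-\rho)\le H(q')-H(q)\le ay+\rho+C\log L.
\]
In both cases $q\le a+CL^{-1/6}$. Now \eqref{eq:f2} with $q'=q$ gives both lower bounds for $L'$.

Finally, put $y':=(L')^{5/6}$ and define $q''$ by $\Psi'(q'')=\Psi'(q)+y'$. Then $q''\le q+CL^{-1/6}\le\tau$. The choice of $q$ and \eqref{eq:H} imply
\[
\ell_{k+j}(z-y')\ge L'-H(q)+H(q'')-1\ge L'-q''y'-1,
\]
which is the asserted flatness.
\end{proof}

\begin{prop}\label{prop:tight}
The sequence $M_n-m_n$ is tight, and so is $M_n^{[k]}-m_n$ for each $k$. Along a regular subsequence with index $p$,
\[
\sup_nE\big(e^{q(M_n-m_n)}\big)<\infty,\qquad 0<q<p.
\]
\end{prop}

\begin{proof}
Let $0<q<q_1\le\bar q$, and suppose $H_{[0,j)}(q_1)\ge c_1j-C_1$ for $j\le n$. We claim that there is $L_*>1$, depending only on $q,q_1,c_1,C_1$, such that $m':=\inf\set{x:\ell_0(x)\ge L_*}$ satisfies
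\begin{equation}\label{eq:claim}
\ell_0(x)\ge q(x-m'),\qquad x>m'.
\end{equation}

Assume that $(0,x)$ is $q$-flat at a level $L\in[L_*,n/\eps]$. Apply Lemma \ref{lem:flat} repeatedly, obtaining points $(k_i,x_i)$ that are $a_i$-flat at levels $L^{(i)}$. We take $j=\lfloor\eps L^{(i)}/2\rfloor$ if $n-k_i>\eps L^{(i)}$, and $j=n-k_i$ otherwise. The last choice is admissible because $L^{(i)}\le3L^{(i-1)}/2$.

If $L_*$ is large, then
\[
a_i\le q_1\qquad\text{and}\qquad L^{(i)}\ge(L+c_1k_i)/2
\]
throughout. Indeed, if this holds up to $i$, then $L+c_1k_l$, $l\le i$, grows geometrically, so $a_{i+1}\le q+CL^{-1/6}\le q_1$. Moreover, the error $C(L^{(l)})^{5/6}$ is at most $c_1(k_{l+1}-k_l)/2$, so
\[
L^{(i+1)}\ge L+H_{[0,k_{i+1})}(q_1)-c_1k_{i+1}/2\ge(L+c_1k_{i+1})/2.
\]
The procedure ends with $k_i=n$ and a level in $(0,\infty)$, which is impossible.

Hence, whenever $\ell_0(x)\in[L_*,n/\eps]$, moving $x$ to the left by $y=\ell_0(x)^{5/6}$ lowers $\ell_0$ by more than $qy$. Repeating this until the level is below $L_*$ proves \eqref{eq:claim} for such $x$. If $\ell_0(x)>n/\eps\ge C_0n$, add this inequality to \eqref{eq:far} and use $m'\ge m_n$. The claim is proved.

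Now take $q_1$ so small that $h(q_1)\ge c_1>0$ on $\cK$, and $q=q_1/2$. The claim applies to each $M_n^{[k]}$, $k<n$, with the same $L_*$; denote the quantiles by $m_k'$. From \eqref{eq:moment} we get $E(e^{qM_n/2})\le C_ke^{qm_k'/2}$, so $m_0'\le m_k'+C_k$. Also
\[
P(M_n<m_k'-1-y)\le P\Big(\min_TS_k<-y\Big)+\exp\big(-3^{-d}b^{kd}e^{-L_*}\big).
\]
Choosing first $k$ and then $y$ large shows that $M_n-m_0'$ is tight. So every fixed quantile of $M_n$ is $m_n+O(1)$. The same argument shows that $M_n^{[k]}-m_k'$ is tight, and $M_n^{[k]}\le M_n-\min_TS_k$ gives $m_k'=m_n+O(1)$. The moment bound follows from (P1) and \eqref{eq:claim}.
\end{proof}

\section{Resampling of Factors}\label{sec:resampling}

Replacing a block of factors by an independent copy does not change the law of $X_n$. We first use this to bound the number of high peaks.

\begin{lemma}\label{lem:count}
Let $K$ be a closed cube, $x\in\R$ and $\delta\in(0,1)$. The number of $\lfloor(1-\delta)n\rfloor$-cells that meet $\set{t\in K:X_n(t)\ge m_n+x}$ is tight.
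\end{lemma}

\begin{proof}
Put $k:=\lfloor(1-\delta)n\rfloor$. Let $E_N$ be the event that the set contains $N$ points with mutual distances greater than $b^{-k}$. It suffices to show $\lim_N\limsup_nP(E_N)=0$.

Take $\tau$ from Lemma \ref{lem:blocks}(i) for $\delta/3$. Choose an $r$-block $B\subset[k,n)$ uniformly at random. Outside an event of probability $o(1)$, each $t\in K$ has $S_B(t)\le\Psi_B'(\tau)$ for at least half of the choices. With probability at least $1/3$ this then holds for at least $N/4$ of the $N$ points.

Replace $S_B$ by an independent copy. Its values at these points are independent. For large $r$, by \eqref{eq:low} with $q=\tau+1$, each exceeds $\Psi_B'(\tau)+cr$ with probability at least some $\rho_r>0$. Consequently,
\[
P\Big(\max_KX_n\ge m_n+x+cr\Big)\ge\tfrac13\big(1-e^{-\rho_rN/4}\big)\big(P(E_N)-o(1)\big).
\]
By Proposition \ref{prop:tight} the left-hand side is small for large $r$. Now let $N\to\infty$.
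\end{proof}

The following estimate is the counterpart of the moment bound in Proposition \ref{prop:tight}.

\begin{prop}\label{prop:harnack}
Consider a regular subsequence with index $p$, and let $q>p$. There is $y>0$ such that for each closed cube $K$, each $x\in\R$, each $k$ and each $[0,1]$-valued measurable function $F$ of the first $k$ factors,
\[
E\Big(F;\ \max_KX_n\ge m_n+x+y\Big)\ge e^{-qy}E\Big(F;\ \max_KX_n\ge m_n+x\Big)-o(1).
\]
\end{prop}

\begin{proof}
Fix $q_1\in(p,q)$, and take $j=j_n$ and $\delta$ from Lemma \ref{lem:blocks}(ii) for $q_1$. Let $r$ be large and $y:=r^{3/4}$. For an $r$-block $B=[i,i+r)$, a cube $I$ of side $b^{-i-r}$ and $v\le\Psi_B'(q_1)$ we have
\begin{equation}\label{eq:ratio}
P(S_B(0)\ge v+y)\ge\beta P\Big(\max_IS_B\ge v\Big),\qquad\beta:=e^{-q_1y-C\sqrt r}.
\end{equation}
To see this, write $\max(v,\Psi_B'(0))=\Psi_B'(s)$. The probability on the right is at most $Cb^{-rd}e^{H_B(s)}$. Apply \eqref{eq:low} at the point $s'\le q_1+Cy/r$ with $\Psi_B'(s')=\Psi_B'(s)+y+C\sqrt r$, and use \eqref{eq:H}. We fix $r$ so large that $\delta\beta/6\ge e^{-qy}$.

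Put $\tilde X:=X_n-S_B$ and
\[
\mathcal C_B:=\big\{t\in K:\tilde X(t)\ge m_n+x-\Psi_B'(q_1)\big\}.
\]
Call $B$ \emph{clean} if no two points of $\mathcal C_B$ have a distance in $(b^{-i-r},b^{-i}]$. Then $\mathcal C_B$ splits into finitely many compact pieces of diameter at most $b^{-i-r}$, with mutual distances greater than $b^{-i}$. Let $t_l$ maximize $\tilde X$ on the $l$-th piece. Put $v_l:=m_n+x-\tilde X(t_l)\le\Psi_B'(q_1)$.

Let $E_B$ be the event that some $t\in K$ has $X_n(t)\ge m_n+x$ and $S_B(t)\le\Psi_B'(q_1)$. Such a point lies in $\mathcal C_B$. Condition on the factors outside $B$, suppose that $B$ is clean, and let $\sigma$ be the sum over $l$ of the probabilities $P(\max_IS_B\ge v)$ at $v=v_l$. Then $E_B$ has probability at most $\min(1,\sigma)$. The $S_B(t_l)$ are independent, so by \eqref{eq:ratio} the event $\max_KX_n\ge m_n+x+y$ has probability at least $1-e^{-\beta\sigma}\ge\beta\min(1,\sigma)/2$. For $i\ge k$ it follows that
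\begin{equation}\label{eq:surgery}
E\Big(F;\ \max_KX_n\ge m_n+x+y\Big)\ge\frac\beta2\big(E(F;E_B)-P(B\text{ is not clean})\big).
\end{equation}

We average \eqref{eq:surgery} over the $r$-blocks in $[k,\lfloor(1-\delta/2)j\rfloor)$. By Lemma \ref{lem:blocks}(ii), the average of $E(F;E_B)$ is at least $(\delta/3)E(F;\max_KX_n\ge m_n+x)-o(1)$.

If $B$ is not clean, choose two points that witness this. With conditional probability at least $1/2$, both lie in $\set{X_n\ge m_n+x-Cr}\cap K$. By Lemma \ref{lem:count}, this set is covered by a tight number $N$ of $\lfloor(1-\delta/2)n\rfloor$-cells. For a given pair of cells, the distances that exceed the side of a cell differ by a factor of at most $3$. So the distances within the set meet at most $2N^2$ of the intervals $(b^{-i-r},b^{-i}]$ under consideration. As $j\to\infty$, the average of $P(B\text{ is not clean})$ tends to zero.
\end{proof}

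\section{Limits of Tracks}\label{sec:limits}

The upper semicontinuous functions $\R^d\to[-\infty,\infty]$ form a compact metrizable space. In it, $y_n\to y$ means that $\limsup_n\sup_Ky_n\le\sup_Ky$ for compact $K$ and $\liminf_n\sup_Gy_n\ge\sup_Gy$ for open $G$; see Vervaat \cite{Ver}.

Fix a regular subsequence with index $p$. Each of its subsequences has a further one along which
\begin{equation}\label{eq:joint}
\big(W_{n,k},\ X_n^{[k]}-m_n\big)_{k\ge0}\to(W_k,Y_k)_{k\ge0}\qquad\text{in distribution.}
\end{equation}
From now on $W_k$, $S_B$ and $\Psi_B$ refer to this limit. Put $Y:=Y_0$ and $\cF_k:=\sigma(W_i:i<k)$, $k\le\infty$. The following properties pass to the limit: $Y_k$ is stationary with range $1$, the vector $(Y_k,W_k,W_{k+1},\dots)$ is independent of $\cF_k$, and
\begin{equation}\label{eq:ancient}
Y_k=W_k+Y_{k+1}(b\,\cdot).
\end{equation}
Proposition \ref{prop:tight} shows that $\sup_TY$ is finite. By Lemma \ref{lem:count} and the portmanteau theorem, the point process
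\[
\cP:=\set{(t,Y(t)):Y(t)>-\infty}
\]
has finitely many points in each set $K\times(x,\infty)$ with $K$ bounded. By stationarity it has a.s.\ no point above the boundary of a cell.

\begin{lemma}\label{lem:cox}
Given $\cF_\infty$, the process $\cP$ is Poisson. Its intensity $\Lambda$ charges no line $\set t\times\R$. For each cell $K$ the function $\lambda_K(x):=\Lambda(K\times(x,\infty))$ is a.s.\ finite, and either zero or log-convex.
\end{lemma}

\begin{proof}
Let $\mu_B$ be the law of $S_B(0)$. For $0\ne\varphi\in C_c(\R)$, $\varphi\ge0$, we have
\begin{equation}\label{eq:llt}
\int\varphi(w-\Psi_B'(q))\,\mu_B(dw)\sim\frac{b^{-rd}e^{H_B(q)}}{\sqrt{2\pi\Psi_B''(q)}}\int\varphi(x)e^{-qx}\,dx
\end{equation}
as $r\to\infty$, uniformly for $r$-blocks $B$ and bounded $q$. This is the local limit theorem for the tilted summands. Their laws form a compact family of nonlattice laws with bounded third moments. So their characteristic functions are bounded in modulus by $e^{-cu^2}$ on any given bounded interval, and the Fourier proof in Breiman \cite[Chapter 10]{Bre} applies.

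\emph{Step 1: Removing a block.} Fix $s\in\N$. For $\tau>0$ and an $r$-block $B=[k,k+r)$ put $\tilde Y:=Y-S_B$. The pair $(\tilde Y,\cF_k)$ is independent of $S_B$. Consider the finite set
\[
\Theta:=\big\{t\in[-s,s]^d:\ -\tilde Y(t)\in[\Psi_B'(-\tau-1),\Psi_B'(\tau+1)]\big\}.
\]
We can choose $\tau$, then $r$ as large as we like, and then $k\ge s$, such that with probability at least $1-1/s$:
\begin{itemize}
\item[(a)] each point of $\cP$ in $[-s,s]^{d+1}$ has its location in $\Theta$;
\item[(b)] the points of $\Theta$ have mutual distances greater than $b^{-k}$.
\end{itemize}
Indeed, for large $r$, (a) holds if $S_B\in[\Psi_B'(-\tau),\Psi_B'(\tau)]$ at the finitely many locations concerned. By Lemma \ref{lem:blocks}(i), the probability that this fails is small on average over $B$ if $\tau$ is large. If (b) fails, then with conditional probability at least $1/2$ the process $\cP$ has two points in $[-s,s]^d\times[-Cr,\infty)$ whose locations are within $b^{-k}$. The probability of this tends to zero as $k\to\infty$.

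\emph{Step 2: A Cox process.} Define the random measure
\[
\Lambda_s(g):=\sum_{t\in\Theta}\int g(t,\tilde Y(t)+w)\,\mu_B(dw).
\]
Let $g\in C_c(\R^{d+1})$, $0\le g\le1$. By \eqref{eq:llt} we can arrange that each summand is at most $1/s$ once $g$ is supported by $[-s,s]^{d+1}$. Under (b), the values $S_B(t)$, $t\in\Theta$, are conditionally independent. Hence
\[
E\Big(F\prod_{\cP}(1-g)\Big)=\lim_{s\to\infty}E\big(Fe^{-\Lambda_s(g)}\big)
\]
for each bounded continuous function $F$ of finitely many $W_i$. Replacing $g$ by small multiples shows that $\Lambda_s(g)$ is tight. Let $\Lambda$ be a vague limit point in distribution, taken jointly with the $W_i$. After extending the probability space, $\cP$ is Poisson with intensity $\Lambda$, given $\Lambda$ and $\cF_\infty$. In particular $\lambda_K$ is finite.

Write $\varphi_y:=\varphi(\cdot-y)$, and enumerate the pairs $(\varphi,y)$ of a rational trapezoid function and a rational number. By \eqref{eq:llt} and the Cauchy--Schwarz inequality we can also arrange that
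\[
\Lambda_s(f\otimes\varphi)^2\le(1+1/s)\,\Lambda_s(f\otimes\varphi_y)\,\Lambda_s(f\otimes\varphi_{-y})
\]
for the first $s$ pairs and all $f\ge0$. Passing to the limit, and then to indicators, gives $\lambda_K(x)^2\le\lambda_K(x+y)\lambda_K(x-y)$ for rational $x,y$. Being monotone, $\lambda_K$ is zero or log-convex.

\emph{Step 3: Measurability.} Since $\cP$ is the graph of a function, $\Lambda$ charges no line $\set t\times\R$. Given $\cF_k$, the restrictions of $Y$ to compact sets at distance greater than $b^{-k}$ are independent. So, given $\cF_\infty$, its restrictions to disjoint compact sets are independent. The Laplace functionals show that $\Lambda$ has the same property. Thus $u\mapsto\Lambda(g\,1\set{t_1\le u})$ is, conditionally, a continuous process with independent increments. It is Gaussian and nonnegative, hence deterministic. This means that $\Lambda$ is $\cF_\infty$-measurable.
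\end{proof}

We can now prove the first main result. We write $A(b\,dt)$ for the measure $K\mapsto A(bK)$.

\begin{theorem}\label{thm:types}
Assume {\rm(A1)--(A3)}. The sequence $M_n-m_n$ is tight. Each subsequence of a regular subsequence with index $p$ has a further subsequence along which
\begin{equation}\label{eq:types}
P\Big(\max_T\abs fe^{X_n-m_n}\le1\Big)\to E\Big(\exp\Big(-\int_T\abs f^p\,dA\Big)\Big),\qquad f\in C(T),
\end{equation}
and in particular $P(M_n-m_n\le x)\to E(\exp(-e^{-px}A(T)))$, $x\in\R$.

Here $A=A_0$ belongs to a sequence of random measures on $\R^d$ with
\begin{equation}\label{eq:cascade}
A_k(dt)=e^{pW_k(t)}A_{k+1}(b\,dt),\qquad k\ge0.
\end{equation}
Each $A_k$ is a function of the limit factors $W_k,W_{k+1},\dots$. It is stationary and diffuse, has range $1$ and full support, and $E(A_k(T)^\gamma)<\infty$ for $0<\gamma<1$.
\end{theorem}

\begin{proof}
Take a subsequence with \eqref{eq:joint}, a cell $K$ and $q>p$. Proposition \ref{prop:harnack}, the portmanteau theorem and Lemma \ref{lem:cox} give, a.s.,
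\[
1-e^{-\lambda_K(x+y)}\ge e^{-qy}\big(1-e^{-\lambda_K(x)}\big),\qquad x\in\R.
\]
Sum this over the subcells of $K$ and let their size tend to zero. As $\Lambda$ charges no line, we get $\lambda_K(x+y)\ge e^{-qy}\lambda_K(x)$ for all $x$. If $\lambda_K\ne0$, the convex function $\log\lambda_K$ therefore has slope at least $-p$ everywhere.

For $q<p$, Proposition \ref{prop:tight} gives $E(1-e^{-\lambda_K(x)})\le Ce^{-qx}$. By the Borel--Cantelli lemma, $\limsup_{x\to\infty}x^{-1}\log\lambda_K(x)\le-p$ a.s. By convexity, the slope is at most $-p$ everywhere. Hence
\[
\Lambda(dt,dx)=A(dt)\,pe^{-px}\,dx,\qquad A:=\Lambda(\,\cdot\times(0,\infty)).
\]
It follows that
\begin{equation}\label{eq:frechet}
\sup_T\abs fe^Y\ \text{ is distributed like }\ \zeta\Big(\int_T\abs f^p\,dA\Big)^{1/p},
\end{equation}
where $\zeta$ is independent of $A$ and $P(\zeta\le x)=\exp(-x^{-p})$, $x>0$. Since $Y=-\infty$ on $\partial T$, the continuous mapping theorem yields \eqref{eq:types}.

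The measure $A$ is diffuse, and it inherits stationarity and range $1$ from $Y$ through its Laplace functional. Proposition \ref{prop:tight} and \eqref{eq:frechet} give $A(T)>0$ a.s.\ and the moments. All these arguments apply to $Y_k$, with the same $p$, and define $A_k$. Then \eqref{eq:ancient} implies \eqref{eq:cascade}. Finally, \eqref{eq:cascade} and $A_k(T)>0$ show that every cell has positive mass.
\end{proof}

The second main result describes the limits of the $D$-norms.

\begin{theorem}\label{thm:norms}
Assume {\rm(A1)--(A3)}, and consider a regular subsequence with index $p$.
\begin{itemize}
\item[(i)] If $p\le1$, then $\norm f_{(n)}/\norm1_{(n)}\to\int_T\abs f\,dt$ for all $f\in C(T)$.
\item[(ii)] If $p>1$, then along each subsequence as in Theorem \ref{thm:types},
\[
\frac{\norm f_{(n)}}{\norm1_{(n)}}\to\norm f_*:=\frac{E\big((\int_T\abs f^p\,dA)^{1/p}\big)}{E\big(A(T)^{1/p}\big)},\qquad f\in C(T).
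\]
For nonzero $f,g$ with disjoint supports,
\[
\max(\norm f_*,\norm g_*)<\norm{f+g}_*<\norm f_*+\norm g_*.
\]
\end{itemize}
\end{theorem}

\begin{proof}
If $p>1$, then $e^{M_n-m_n}$ is uniformly integrable by Proposition \ref{prop:tight}. So (ii) follows from \eqref{eq:frechet} and the full support of $A$.

Let $p\le1$ and $\theta_n:=\norm1_{(n)}=E(e^{M_n})$. Now $E(\zeta)=\infty$, so Fatou's lemma gives $e^{-m_n}\theta_n\to\infty$. Thus $e^{M_n}/\theta_n\to0$ in probability.

Take disjoint compact sets $K,K'\subset T$, and $k$ such that their distance exceeds $b^{-k}$. The maxima $\xi,\xi'$ of $\exp X_n^{[k]}(b^k\cdot)$ over $K$ and $K'$ are independent, and $\xi'/\theta_n\to0$ in probability. Jensen's inequality gives $E(\xi)\le\theta_n$; this is the monotonicity of tracks from \cite{Falk}. For each $\delta>0$,
\[
E\Big(\min\Big(\max_Ke^{X_n},\max_{K'}e^{X_n}\Big)\Big)\le C_kE(\min(\xi,\xi'))\le C_k\theta_n\big(\delta+P(\xi'>\delta\theta_n)\big).
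\]
So the left-hand side is $o(\theta_n)$. Put $\vartheta_n(K):=E(\max_Ke^{X_n})/\theta_n$. For finitely many disjoint compact $K_l\subset T$ and $a_l\ge0$ we obtain
\begin{equation}\label{eq:additive}
\frac1{\theta_n}E\Big(\max_la_l\max_{K_l}e^{X_n}\Big)=\sum_la_l\vartheta_n(K_l)+o(1).
\end{equation}

The cube $T$ is covered by $r^d$ cubes of side $1/r$, and it contains $(r-1)^d$ disjoint closed ones. By stationarity, each such cube satisfies $r^{-d}\le\vartheta_n\le(r-1)^{-d}+o(1)$. Bound $\norm f_{(n)}$ from above by summing over the $r^d$ cubes. Bound it from below by applying \eqref{eq:additive} to the concentric cubes of side $1/(r+1)$. Letting $r\to\infty$ proves (i).
\end{proof}

\begin{cor}\label{cor:criterion}
Let the laws of $\log Z_i$ belong to a class with {\rm(A1)--(A3)}. The track \eqref{eq:track}, divided by $\norm1_{(n)}$, converges to the $L_1$-norm if and only if \eqref{eq:criterion} holds.
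\end{cor}

\begin{proof}
We have $h_i(1)=d\log b-E(Z_i(0)\log Z_i(0))$. Since $h_i'$ is negative and bounded away from $0$ and $-\infty$ on compact subsets of $(0,\infty)$, condition \eqref{eq:criterion} is equivalent to $\liminf_jp_j\le1$.
\end{proof}

\section{Convergent Tracks}\label{sec:convergent}

In this section the limit factors $W_0,W_1,\dots$ of a regular subsequence have a common law, with functions $\psi$ and $h$. Let $p_c$ be the positive zero of $h$. By \eqref{eq:index}, $p\le p_c$. Put
\[
V_k:=pS_k-k\psi(p),\qquad Q_k(t):=b^{kd}e^{V_k(t)}=\prod_{i<k}\frac{e^{pW_i(b^it)}}{E(e^{pW_i(0)})}.
\]
Take measures $A_k$ as in Theorem \ref{thm:types}, and set $\hat A_k:=e^{k\psi(p)}A_k$. Then $A(dt)=e^{V_k(t)}\hat A_k(b^k\,dt)$. Let $U_k(t)$ be the closed ball with center $t$ and radius $b^{-k}$, and define
\begin{align*}
G_k(t)&:=V_k(t)+\log\hat A_k(U_0(b^kt))=\log\int_{U_k(t)}e^{V_k(t)-V_k(s)}\,A(ds),\\
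\Phi_k(y)&:=E\Big(\int_T1\big\{\hat A_k(U_0(t))\le e^y\big\}\,\hat A_k(dt)\Big)\le e^y.
\end{align*}
Below, $f\in C_c(\R^d)$ is nonnegative. By stationarity,
\begin{equation}\label{eq:campbell}
E\Big(\int f\,1\set{G_k\le y}\,dA\ \Big|\ \cF_k\Big)=\int fQ_k\Phi_k(y-V_k)\,dt.
\end{equation}

We will use a law of large numbers. Let $\Gamma_k$ be random sets. Suppose that the variables $\xi_I:=\int_{I\cap\Gamma_k}f\,dA$, indexed by the $k$-cells, are bounded by a constant and, given $\cF_k$, split into a bounded number of independent families. Then
\begin{equation}\label{eq:lln}
\int_{\Gamma_k}f\,dA-E\Big(\int_{\Gamma_k}f\,dA\ \Big|\ \cF_k\Big)\to0\qquad\text{in probability.}
\end{equation}
Indeed, $\sum\xi_I^2\to0$ because $A$ is diffuse. Within each family we have $E(\prod(1-c\xi_I^2)\mid\cF_k)\le\exp(-c\sum E(\xi_I^2\mid\cF_k))$, so the conditional variance tends to zero in probability. This applies to $\Gamma_k=\set{G_k\le y}$, where $\xi_I\le e^y\max f$.

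\begin{lemma}\label{lem:homog}
All $\hat A_k$ have the law of $A$. In particular $\Phi_k=\Phi_0=:\Phi$.
\end{lemma}

\begin{proof}
Put $R_k(t):=\osc_{U_k(t)}S_k+\osc_{U_{k+1}(t)}S_{k+1}+\abs{W_k(b^kt)}$. On each $N$-cell, $\sum_{k<N}R_k$ is bounded by $C\sum_{i<N}\omega_i$, with independent local H\"older norms $\omega_i$ as in Lemma \ref{lem:cell}. The support of $f$ meets at most $Cb^{Nd}$ such cells. So (A2) gives
\begin{equation}\label{eq:cesaro}
E\Big(\sup_{t\in\operatorname{supp}f}\frac1N\sum_{k<N}R_k(t)\Big)\le C.
\end{equation}

For $u>0$, \eqref{eq:lln} also applies to
\[
\Gamma_k':=\big\{t:\ V_k(t)+\log\hat A_{k+1}(U_0(b^{k+1}t))\le0,\ |W_k(b^kt)|\le u\big\}.
\]
Here the conditional expectation equals
\[
E\big(Q_1(0);\abs{W_0(0)}\le u\big)\int fQ_k\Phi_{k+1}(-V_k)\,dt.
\]
Since $A(U_k(t))\to0$ locally uniformly, both $\set{G_k\le0}$ and $\Gamma_k'$ eventually contain $\set{R_k\le u}\cap\operatorname{supp}f$. Let $k$ be uniformly distributed on $\set{0,\dots,N-1}$, independently of everything else. Let $N\to\infty$ and then $u\to\infty$. By \eqref{eq:cesaro},
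\[
\int fQ_k\Phi_k(-V_k)\,dt\to\int f\,dA,\qquad\int fQ_k\Phi_{k+1}(-V_k)\,dt\to\int f\,dA
\]
in probability.

Let $\theta$ be the shift of the sequence $(W_i)$, which preserves its law. The first relation, applied to $\hat A_1$ and $W_1,W_2,\dots$, shows that $(\int fQ_k\Phi_{k+1}(-V_k)\,dt)\circ\theta$ tends to $\int f\,d\hat A_1$. The second shows that it tends to $(\int f\,dA)\circ\theta$. So $\hat A_1=A\circ\theta$, and induction completes the proof.
\end{proof}

For a random function $g$ we write $\mathsf E(g):=E(\int_Tg\,dA)$. The underlying measure may be infinite.

\begin{lemma}\label{lem:entropy}
We have $\sup_k\mathsf E\abs{G_k-\log A(U_k)}<\infty$, and $\mathsf E\log(A(U_0)/A(U_k))<\infty$ for each $k$.
\end{lemma}

\begin{proof}
The pairs $(t,s)$ with $t\in T$ and $b^{-m-1}<\abs{s-t}\le b^{-m}$ meet at most $Cb^{md}$ products $I\times I'$ of $(m+3)$-cells. Such cells have distance greater than $b^{-m-3}$. Condition on $\cF_{m+3}$, and use Lemma \ref{lem:homog}, $E(A(T)^{1/2})<\infty$ and the tilting from Lemma \ref{lem:cell}. For $k\le m$ this gives
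\begin{align*}
E\big(\sqrt{A(I)A(I')}\big)&\le Cb^{-md},\\
E\Big(\big(e^{\osc_{I\cup I'}V_k}-1\big)\sqrt{A(I)A(I')}\Big)&\le Cb^{-md}b^{-\alpha(m-k)}.
\end{align*}
By Jensen's inequality and $\log x\le x-1$,
\[
\abs{G_k(t)-\log A(U_k(t))}\le\frac1{A(U_k(t))}\int_{U_k(t)}\big(e^{\abs{V_k(t)-V_k(s)}}-1\big)\,A(ds).
\]
Moreover, $I\subset U_k(t)$ for $t\in I$, so
\[
\int_I\frac{A(I'\cap U_k(t))}{A(U_k(t))}\,A(dt)\le\min(A(I),A(I'))\le\sqrt{A(I)A(I')}.
\]
Summing over the products and over $m\ge k$ proves the first assertion. The inequality $\log(1+x)\le\sqrt x$ gives in the same way
\[
\mathsf E\log\frac{A(U_m)}{A(U_{m+1})}\le\sum_{I\times I'}E\big(\sqrt{A(I)A(I')}\big)\le C,
\]
which proves the second.
\end{proof}

\begin{theorem}\label{thm:ident}
Assume {\rm(A1)--(A3)}, and consider a regular subsequence with index $p$ whose limit factors have a common law. Then the vague limit in probability
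\[
\nu_p(dt):=\begin{cases}\lim_kQ_k(t)\,dt,&p<p_c,\\[2pt]
\lim_kQ_k(t)\log^+\big(b^{kd}/Q_k(t)\big)\,dt,&p=p_c,\end{cases}
\]
exists and has full support. The convergence in \eqref{eq:types}, and for $p>1$ that in Theorem \ref{thm:norms}(ii), holds along the whole regular subsequence with $A=a\nu_p$. The constant $a>0$ is determined by $E(e^{-a\nu_p(T)})=1/2$.
\end{theorem}

\begin{proof}
It suffices to show that each $A$ from Theorem \ref{thm:types} is a constant multiple of $\nu_p$. The constant is then fixed by the fact that the limit of $M_n-m_n$ has median zero.

Let $\xi_k$ have the law of $V_k(0)$ under $Q_k(0)\,dP$. Then $E(\xi_k)=-kh(p)\le0$, so
\[
\kappa_k(u):=E\big((u-\xi_k)^+\big)-u^+\ge0.
\]
By \eqref{eq:campbell}, $\mathsf E(1\set{G_k\le y})=E(\Phi(y-\xi_k))$. Integration yields
\begin{equation}\label{eq:poisson}
\int\kappa_k(y-x)\,\Phi(dx)=\mathsf E\big((y-G_k)^+-(y-G_0)^+\big).
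\end{equation}
Note that $G_0=\log A(U_0)$. By Lemma \ref{lem:entropy}, the right-hand side is bounded in $y$ and tends to $c_k:=\mathsf E(G_0-G_k)$ as $y\to\infty$.

If $p<p_c$, then $\kappa_1\ge h(p)>0$ on $[0,\infty)$. So $\Phi$ is bounded, that is, $E(A(T))<\infty$. Martingale convergence gives
\[
\int f\,dA=\lim_kE\Big(\int f\,dA\ \Big|\ \cF_k\Big)=E(A(T))\lim_k\int fQ_k\,dt.
\]

Let $p=p_c$. Since $A$ is diffuse, $c_k\ge\mathsf E\log(A(U_0)/A(U_k))-C\to\infty$. Fix $k$ with $c_k>0$. The function $\kappa_k$ is now continuous, positive at zero and exponentially decaying. By \eqref{eq:poisson}, $\Phi$ has bounded increments on unit intervals. Integrating \eqref{eq:poisson} once more gives $\int\kappa_k(u)\Phi(y-u)\,du\sim c_ky$. Therefore
\begin{equation}\label{eq:linear}
\Phi(y)\sim ay\quad\text{as }y\to\infty,\qquad a:=c_k\Big/\int\kappa_k(u)\,du>0.
\end{equation}

Now let $k\to\infty$. Lemma \ref{lem:entropy} and $A(U_k)\to0$ imply $\int f\,1\set{G_k>y}\,dA\to0$ in probability. By \eqref{eq:campbell} and \eqref{eq:lln},
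\begin{equation}\label{eq:approx}
\int fQ_k\Phi(y-V_k)\,dt\to\int f\,dA\qquad\text{in probability, for each }y.
\end{equation}
As $\Phi$ is unbounded, it follows that $\int fQ_k1\set{V_k\le u}\,dt\to0$ in probability for each $u$. The set $\set{V_k>u}$ contributes to $\int fQ_k\Phi(-V_k)\,dt$ a term with mean at most $e^{-u}\int f\,dt$. So \eqref{eq:linear} and \eqref{eq:approx} with $y=0$ give $a\int fQ_k(-V_k)^+\,dt\to\int f\,dA$ in probability, which is the assertion.
\end{proof}

We conclude with factors that follow a macroscopic profile. No monotonicity, concavity or smoothness of the profile is required.

\begin{cor}\label{cor:profile}
Assume {\rm(A1)--(A3)}. Let $\mu:[0,1]\to\cK$ be weakly continuous except at finitely many points of $(0,1]$, and let $W_{n,i}$ have the law $\mu(i/n)$. Denote by $p(s)$ the positive root of $\int_0^sh_{\mu(u)}(q)\,du=0$, and put $p:=\inf_{0<s\le1}p(s)$. Then, with $\nu_p$ and $a$ built from $\mu(0)$,
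\[
\lim_{n\to\infty}P(M_n-m_n\le x)=E\big(\exp(-ae^{-px}\nu_p(T))\big),\qquad x\in\R,
\]
and for $f\in C(T)$
\[
\lim_{n\to\infty}\frac{\norm f_{(n)}}{\norm1_{(n)}}=\begin{cases}\int_T\abs f\,dt,&p\le1,\\[3pt]
E\big((\int_T\abs f^p\,d\nu_p)^{1/p}\big)\big/E\big(\nu_p(T)^{1/p}\big),&p>1.\end{cases}
\]
\end{cor}

\begin{proof}
For each $i$ the law of $W_{n,i}$ tends to $\mu(0)$. Continuity at zero and convergence of Riemann sums give $\max_{1\le j\le n}\abs{p_{n,j}-p(j/n)}\to0$, and $p(\cdot)$ extends continuously to $[0,1]$. So the whole sequence is regular with index $p$, and Theorems \ref{thm:norms} and \ref{thm:ident} apply.
\end{proof}

For Gaussian factors with variance profile $\sigma^2(\cdot)$ we have $h_{\mu(u)}(q)=d\log b-\sigma^2(u)q^2/2$, and the index is
\[
p=\Big(\frac1{2d\log b}\ \sup_{0<s\le1}\frac1s\int_0^s\sigma^2(u)\,du\Big)^{-1/2}.
\]

\begin{thebibliography}{99}

\bibitem{Aid} A\"id\'ekon, E. (2013). Convergence in law of the minimum of a branching random walk. \emph{Ann. Probab.} \textbf{41}.

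\bibitem{ABM} Alsmeyer, G., Biggins, J. D., and Meiners, M. (2012). The functional equation of the smoothing transform. \emph{Ann. Probab.} \textbf{40}.

\bibitem{AM} Alsmeyer, G., and Mallein, B. (2019). A simple method to find all solutions to the functional equation of the smoothing transform. arXiv:1907.04111.

\bibitem{AFH} Aulbach, S., Falk, M., and Hofmann, M. (2013). On max-stable processes and the functional $D$-norm. \emph{Extremes} \textbf{16}.

\bibitem{BL} Biskup, M., and Louidor, O. (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Comm. Math. Phys.} \textbf{345}.

\bibitem{BH1} Bovier, A., and Hartung, L. (2014). The extremal process of two-speed branching Brownian motion. \emph{Electron. J. Probab.} \textbf{19}.

\bibitem{BH2} Bovier, A., and Hartung, L. (2015). Variable speed branching Brownian motion 1. Extremal processes in the weak correlation regime. \emph{ALEA} \textbf{12}.

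\bibitem{BH3} Bovier, A., and Hartung, L. (2018). From 1 to 6: a finer analysis of perturbed branching Brownian motion. arXiv:1808.05445.

\bibitem{Bra} Bramson, M. (1983). Convergence of solutions of the Kolmogorov equation to travelling waves. \emph{Mem. Amer. Math. Soc.} \textbf{44}.

\bibitem{BZ} Bramson, M., and Zeitouni, O. (2009). Tightness for a family of recursion equations. \emph{Ann. Probab.} \textbf{37}.

\bibitem{Bre} Breiman, L. (1968). \emph{Probability}. Addison-Wesley.

\bibitem{DRZ} Ding, J., Roy, R., and Zeitouni, O. (2017). Convergence of the centered maximum of log-correlated Gaussian fields. \emph{Ann. Probab.} \textbf{45}.

\bibitem{DZ} Ding, J., and Zeitouni, O. (2014). Extreme values for two-dimensional discrete Gaussian free field. \emph{Ann. Probab.} \textbf{42}.

\bibitem{DRSV} Duplantier, B., Rhodes, R., Sheffield, S., and Vargas, V. (2014). Critical Gaussian multiplicative chaos: convergence of the derivative martingale. \emph{Ann. Probab.} \textbf{42}.

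\bibitem{DL} Durrett, R., and Liggett, T. M. (1983). Fixed points of the smoothing transformation. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{64}.

\bibitem{Falk} Falk, M. (2013). On idempotent $D$-norms. arXiv:1303.1284.

\bibitem{Fang} Fang, M. (2012). Tightness for maxima of generalized branching random walks. \emph{J. Appl. Probab.} \textbf{49}.

\bibitem{FH} Fels, M., and Hartung, L. (2021). Extremes of the 2d scale-inhomogeneous discrete Gaussian free field: convergence of the maximum in the regime of weak correlations. \emph{ALEA} \textbf{18}.

\bibitem{Kah} Kahane, J.-P. (1987). Positive martingales and random measures. \emph{Chinese Ann. Math. Ser. B} \textbf{8}.

\bibitem{KP} Kahane, J.-P., and Peyri\`ere, J. (1976). Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.} \textbf{22}.

\bibitem{Kak} Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} \textbf{49}.

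\bibitem{LS} Lalley, S. P., and Sellke, T. (1987). A conditional limit theorem for the frontier of a branching Brownian motion. \emph{Ann. Probab.} \textbf{15}.

\bibitem{Lig} Liggett, T. M. (1978). Random invariant measures for Markov chains, and independent particle systems. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{45}.

\bibitem{Mad} Madaule, T. (2015). Maximum of a log-correlated Gaussian field. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{51}.

\bibitem{MZ} Maillard, P., and Zeitouni, O. (2016). Slowdown in branching Brownian motion with inhomogeneous variance. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{52}.

\bibitem{Mal} Mallein, B. (2015). Maximal displacement of a branching random walk in time-inhomogeneous environment. \emph{Stochastic Process. Appl.} \textbf{125}.

\bibitem{Ver} Vervaat, W. (1997). Random upper semicontinuous functions and extremal processes. In \emph{Probability and Lattices}, CWI Tract 110.

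\end{thebibliography}

\end{document}
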